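# Consistency Probability of Sparse Equations over $\mathbb F_2$ with Bounded Variable Occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ Boolean polynomials be chosen independently and uniformly at random, each on a prescribed set of $k\ge2$ variables, and let every variable belong to at most $d$ of these sets. We ask how large $d$ may be if a common root is to be likely however the sets overlap. For $k-d\ge14\log_2k$, we prove that a common root exists with probability at least $(1-\exp(-k^{-12}2^{k-d}))^m$. The bound becomes false if $k^{-12}$ is replaced by $2$. For large $k$, $d<k$, and hypergraphs with no cycle shorter than $3^k$, we find the logarithm of the probability asymptotically. This formula fails for $d=k$.

## 1 Introduction

Let $k\ge2$ and $d\ge1$ be integers, let $X$ be a set of $n$ variables over $\mathbb F_2$, and let $X_1,\dots,X_m$ be $k$-subsets of $X$, not necessarily distinct. The *degree* $d_v$ of a variable $v$ is the number of indices $i$ with $v\in X_i$. We call $\mathcal X=(X,\{X_1,\dots,X_m\})$ a *$(k,d)$-hypergraph* if all degrees are at most $d$.

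### 1.1 Problem

Consider the system
$$f_1(X_1)=0,\ \dots,\ f_m(X_m)=0,\tag{1}$$
where all values of all the functions $f_i$ are independent uniform bits. Let $q(\mathcal X)$ be the probability that (1) is consistent.

Horak and Semaev [9] showed that $q(\mathcal X)$ depends on the structure of $\mathcal X$ and is largest when the edges are pairwise disjoint, that is, when $d=1$. We study the other extreme. *How small can $q(\mathcal X)$ be if no variable occurs in more than $d$ equations?*

If all degrees equal $d>k$, then $m>n$ and $q(\mathcal X)\le2^{n-m}$. We show that slightly below this barrier no structure can do much harm. By Theorem 3, every $(k,d)$-hypergraph with $k-d\ge14\log_2k$ satisfies
$$q(\mathcal X)\ge\left(1-\exp(-k^{-12}2^{k-d})\right)^m.$$
By Theorem 9, if $d\le k-1$ and $\mathcal X$ has no cycle shorter than $3^k$, then as $k\to\infty$, uniformly in $m$,
$$-\ln q(\mathcal X)=(1+o(1))\,2^{-2^k}\Big(m+\sum_vd_v(d_v-1)\Big).$$
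Both results allow $m$ to be arbitrarily large for fixed $k$. Neither covers small values such as $k=3$ or $4$.

### 1.2 Motivation

In [9], the efficiency of SAT solvers on (1) is attributed to subsystems that are likely to be inconsistent. It is therefore useful to know which subsystems cannot play this role. Theorem 3 gives a criterion that can be checked by counting equations and occurrences of variables.

The corresponding question for $k$-SAT is classical [13]. Every $k$-CNF formula in which each variable occurs at most $(2/e-o(1))2^k/k$ times is satisfiable, and this is asymptotically sharp [8]. Satisfiability is proved there by applying the Lovász local lemma to a random assignment. That argument is unavailable for (1), since a random assignment violates each equation with probability about $1/2$.

### 1.3 Earlier bounds and methods

The second moment of the number of solutions, computed in [9], gives
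$$q(\mathcal X)\ge\Big(\sum_{I\subseteq[m]}2^{-|X_I|}\Big)^{-1},\qquad X_I=\bigcup_{i\in I}X_i.$$
The sum is $2^{-n}$ times the number of independent sets in the incidence graph of $\mathcal X$. Kahn's bound [11], in the form obtained from Hölder's inequality [14], then yields
$$-\ln q(\mathcal X)\le\frac md\,2^{-(k-d)}.\tag{2}$$
Alternatively, Hall's theorem lets one shrink the edges to disjoint sets of size $\lfloor k/d\rfloor$, which gives $q(\mathcal X)\ge(1-2^{-2^{\lfloor k/d\rfloor}})^m$. We know of no substantially better earlier bounds valid for all $m$. Theorem 3 replaces the exponential dependence on $k-d$ in (2) by a doubly exponential one.

Our proofs expand the number of solutions over sets of equations. Cannon and Perkins [4] analysed the sum above by such an expansion when $k\ge7d\ln d$, and similar expansions are used for random tensor networks [5]. To reach $d$ close to $k$, we collect the terms into large groups and exploit cancellation within each group. The groups are indexed by sets like the trees in Alon's algorithmic local lemma [2], and they are combined by Dobrushin's induction [6]. Section 3 also uses the balanced weights of Achlioptas and Peres [1] and the container method of Sapozhenko [15].

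## 2 Bounds for a general hypergraph

### 2.1 Auxiliary results

Call two indices *adjacent* if their edges meet. Distances between indices, and connectivity of sets of indices, refer to this graph. Let $\Gamma^s(T)$ be the set of indices at distance at most $s$ from $T$, and put $\Gamma=\Gamma^1$. For $d\le k$ we have $|\Gamma^s(T)|\le k^{2s}|T|$.

We use the following known facts.

**Proposition 1.**

1. *(Finner [7].) Let $\sigma_v$, $v\in X$, be independent, and let $g_j\ge0$ depend only on $(\sigma_v)_{v\in X_j}$. If $\beta_j>0$ and $\sum_{j:v\in X_j}\beta_j\le1$ for all $v$, then $\mathbf E\prod_jg_j^{\beta_j}\le\prod_j(\mathbf Eg_j)^{\beta_j}$.*
2. *(Local lemma [3].) Let each of finitely many events $E_a$ be independent of the family of all $E_c$ with $c\notin D_a\cup\{a\}$. If $0\le y_a<1$ and $\Pr(E_a)\le y_a\prod_{c\in D_a}(1-y_c)$ for all $a$, then no $E_a$ occurs with probability at least $\prod_a(1-y_a)$.*
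3. *(Harris and Janson [3].) Let $R$ be a uniformly random subset of a finite set. Decreasing events in $R$ are positively correlated. For any sets $B_1,\dots,B_M$,*
$$\Pr(\text{no }B_a\subseteq R)\le\exp\Big(-\sum_a2^{-|B_a|}+\sum_{a<c,\ B_a\cap B_c\ne\emptyset}2^{-|B_a\cup B_c|}\Big).$$
4. *In a graph with degrees at most $B$, each vertex lies in at most $(4B)^{t-1}$ connected sets of size $t$.*

The last statement holds because there are at most $4^{t-1}$ rooted plane trees on $t$ vertices, each with at most $B^{t-1}$ embeddings with a given root.

### 2.2 Two upper bounds

A *block* consists of $d$ copies of one $k$-set.

**Proposition 2.**

1. *If $\mathcal X$ is a disjoint union of $m/d$ blocks, then*
$$q(\mathcal X)=\left(1-(1-2^{-d})^{2^k}\right)^{m/d}\le\exp\left(-\frac md\,4^{-2^{k-d}}\right).$$
2. *For every $\mathcal X$, we have $q(\mathcal X)\le2^{-m}\prod_v(2-2^{-d_v})$.*

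**Proof.** The $2^k$ assignments of a block solve it independently, each with probability $2^{-d}$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, the first statement follows.

For the second, we count locally maximal solutions as in [12]. A consistent system has a solution $x$ in which no single $0$ can be changed to $1$ to give another solution. The changes involve disjoint sets of function values, so a given $x$ is such a solution with probability $2^{-m}\prod_{v:x_v=0}(1-2^{-d_v})$. Now sum over $x$. ∎

### 2.3 Main result

**Theorem 3.** *Let $\mathcal X$ be a $(k,d)$-hypergraph with $k-d\ge14\log_2k$. Then the map $(f_1,\dots,f_m):\mathbb F_2^n\to\mathbb F_2^m$ is onto with probability at least*
$$\left(1-\exp(-k^{-12}2^{k-d})\right)^m.$$
*In particular, this number is a lower bound on $q(\mathcal X)$.*

**Remark 1.** By Proposition 2(1), the bound on $q(\mathcal X)$ fails for every admissible $k,d$ if $k^{-12}$ is replaced by $2$.

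**Corollary 4.** *Let $k\ge2$ and $d$ depend on $m$, and let $m\to\infty$.*

1. *If $k-d\ge\log_2\log_2m+14\log_2k$, then $q(\mathcal X)\to1$ uniformly over all $(k,d)$-hypergraphs with $m$ edges.*
2. *If $m/d\to\infty$ and $k-d\le\log_2\log_2(m/d)-2$, then $q(\mathcal X)\to0$ for some such hypergraphs.*

**Proof.** In the first case, Theorem 3 gives $1-q(\mathcal X)\le m\exp(-k^2\log_2m)$. In the second, take a hypergraph containing $\lfloor m/d\rfloor$ disjoint blocks and use $4^{-2^{k-d}}\ge(m/d)^{-1/2}$. ∎

**Remark 2.** For example, let $k=(c+o(1))\log_2\log_2m$ with $c>1$ fixed. Then the largest degree that guarantees consistency with high probability is $(1-1/c+o(1))k$. In contrast, (2) gives such a guarantee only when $k-d$ exceeds $\log_2(m/d)$.

We turn to the proof of Theorem 3. Fix $b\in\mathbb F_2^m$ and put $\xi_j(x)=(-1)^{f_j(x)+b_j}$. Write $\mathbf E_x$ for the average over $x\in\mathbb F_2^n$. For $J\subseteq[m]$, let
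$$L_J=\mathbf E_x\prod_{j\in J}(1+\xi_j(x)).$$
Then $b$ is in the image of the map if and only if $L_{[m]}>0$.

A *skeleton* is a nonempty set $T$ of pairwise non-adjacent indices that becomes connected when indices at distance $2$ are joined. By Proposition 1(4), each index lies in at most $(4k^4)^{t-1}$ skeletons of size $t$. For a skeleton $T$ and $A\subseteq\Gamma(T)\setminus T$, define
$$W(T,A)=\mathbf E_x\prod_{j\in T}\xi_j(x)\prod_{j\in A}(1+\xi_j(x)).$$
Finally, put $\theta=1/(12k^4)$. The first lemma involves no randomness.

**Lemma 5.** *If $|W(T,A)|\le\theta^{|T|}$ for all such $T$ and $A$, then $L_{[m]}>0$.*

**Proof.** Let $i\in J\subseteq[m]$. Expanding the product gives
$$L_J-L_{J\setminus\{i\}}=\sum_{I:\ i\in I\subseteq J}\mathbf E_x\prod_{j\in I}\xi_j(x).$$
We classify the sets $I$ by the following procedure. Start with $T=\{i\}$ and $R=\emptyset$. While some index in $J\setminus R$ is at distance exactly $2$ from $T$, take the least one. Add it to $T$ if it belongs to $I$, and to $R$ otherwise.

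At the end, $T$ is a skeleton and $R\subseteq\Gamma^2(T)$. Also, $R$ contains every index of $J$ at distance exactly $2$ from $T$. The procedure inspects only $T\cup R$, so the sets $I$ leading to an outcome $(T,R)$ are precisely those with $T\subseteq I\subseteq J\setminus R$. In particular, $I=T$ is one of them, so $T$ determines $R$.

The set $J\setminus(T\cup R)$ is the disjoint union of a set $A_T\subseteq\Gamma(T)\setminus T$ and of $J\setminus\Gamma^2(T)$. The edges indexed by $T\cup A_T$ share no variable with those indexed by $J\setminus\Gamma^2(T)$. Summing over the sets $I$ with each outcome therefore gives
$$L_J-L_{J\setminus\{i\}}=\sum_TW(T,A_T)\,L_{J\setminus\Gamma^2(T)},\tag{3}$$
where $T$ runs over some of the skeletons containing $i$.

We show by induction on $|J|$ that $L_J>0$ and
$$\left|\frac{L_J}{L_{J\setminus\{i\}}}-1\right|\le\frac1{2k^4}\qquad\text{for all }i\in J.$$
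We have $L_\emptyset=1$. The set $J\setminus\Gamma^2(T)$ arises from $J\setminus\{i\}$ by at most $k^4|T|$ deletions, so the induction hypothesis gives
$$0<\frac{L_{J\setminus\Gamma^2(T)}}{L_{J\setminus\{i\}}}\le\Big(1-\frac1{2k^4}\Big)^{-k^4|T|}\le2^{|T|}.$$
By (3),
$$\left|\frac{L_J}{L_{J\setminus\{i\}}}-1\right|\le\sum_{t\ge1}(4k^4)^{t-1}(2\theta)^t=\frac{2\theta}{1-8k^4\theta}=\frac1{2k^4}.\qquad∎$$

Put $\lambda=2^{k-d}$. The assumption $\lambda\ge k^{14}$ implies $k\ge90$. Let $r$ be the largest even integer not exceeding $\lambda/k^{11}$.

**Lemma 6.** *For fixed $b,T,A$, we have $\Pr(|W(T,A)|>\theta^{|T|})\le e^{-r|T|}$.*

**Proof.** Let $t=|T|$ and $K=(e^2/\theta)^2=144e^4k^8\le k^{10}$. Write $W(T,A)^r$ as an average over independent uniform assignments $x^1,\dots,x^r$. Let $c_j$ be $r$ minus the number of distinct restrictions of these assignments to $X_j$.

Averaging over $f_j$ gives $\mathbf E\prod_l(1+\xi_j(x^l))=2^{c_j}$. Also, $\mathbf E\prod_l\xi_j(x^l)$ equals $1$ if every restriction occurs an even number of times, and $0$ otherwise. In the first case $c_j\ge r/2$. Thus in both cases it is at most $K^{-r/2}(2K)^{c_j}$, and
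$$\mathbf E\,W(T,A)^r\le K^{-rt/2}\;\mathbf E\prod_{j\in T}(2K)^{c_j}\prod_{j\in A}2^{c_j}.\tag{4}$$

Put $Q=2^dK$. Let $\beta_j=\log_Q(2K)$ for $j\in T$, and $\beta_j=\log_Q2$ for $j\in A$. The product in (4) is $\prod_j(Q^{c_j})^{\beta_j}$. A variable lies in at most $d$ edges, and at most one of them is indexed by $T$. Hence the weights $\beta_j$ at each variable sum to at most $1$. Every edge indexed by $T\cup A$ contains one of the $kt$ variables of $X_T$, so $\sum_j\beta_j\le kt$.

Given $x^1,\dots,x^{l-1}$, the restriction of $x^l$ to $X_j$ repeats an earlier one with probability at most $r2^{-k}$. Therefore
$$\mathbf EQ^{c_j}\le(1+rQ2^{-k})^r\le\exp(r^2K/\lambda).$$
Apply Proposition 1(1) with $\sigma_v=(x_v^1,\dots,x_v^r)$. Since $krK\le\lambda$, we obtain
$$\mathbf E\,W(T,A)^r\le K^{-rt/2}\exp(ktr^2K/\lambda)\le(e/\sqrt K)^{rt}=(\theta/e)^{rt}.$$
Markov's inequality finishes the proof. ∎

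**Proof of Theorem 3.** For a skeleton $T$, let $E_T$ be the event that $|W(T,A)|>\theta^{|T|}$ for some $A$ and $b$. There are at most $3^{k^2|T|}$ choices of $A$ together with the relevant bits of $b$. By Lemma 6,
$$\Pr(E_T)\le(\eta/2)^{|T|},\qquad\eta=2\cdot3^{k^2}e^{-r}.$$
As $r\ge\lambda/k^{11}-2$ and $\lambda\ge k^{14}$,
$$2\eta\le\exp(2k^2-\lambda/k^{11})\le\exp(-\lambda/k^{12})\le\frac1{4k^4}.$$
Consequently, for each index $j$,
$$\prod_{T\ni j}(1-\eta^{|T|})\ge1-\sum_{t\ge1}(4k^4)^{t-1}\eta^t\ge1-2\eta.$$

The event $E_T$ depends only on the $f_j$ with $j\in\Gamma(T)$. It is thus independent of the family of all $E_{T'}$ with $T'\cap\Gamma^2(T)=\emptyset$. The product of $1-\eta^{|T'|}$ over the remaining skeletons $T'$ is at least $(1-2\eta)^{k^4|T|}\ge2^{-|T|}$. So the local lemma applies with $y_T=\eta^{|T|}$.

It follows that no $E_T$ occurs with probability at least $(1-2\eta)^m$. In that case, Lemma 5 shows that every $b$ is in the image. ∎

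## 3 Hypergraphs without short cycles

A *cycle* of length $\ell\ge2$ consists of distinct indices $i_1,\dots,i_\ell$ and distinct variables $v_1,\dots,v_\ell$ with $v_s\in X_{i_s}\cap X_{i_{s+1}}$, where $i_{\ell+1}=i_1$. In this section we show that, for large $k$ and in the absence of short cycles, the gap $k-d=1$ is already enough to determine $\ln q(\mathcal X)$ asymptotically. All implied constants are absolute.

### 3.1 Preliminaries

Call $S\subseteq\mathbb F_2^\ell$ *balanced* if it carries a probability distribution under which each coordinate is uniform. We write a real function on $\mathbb F_2^\ell$ as $h=\sum_U\hat h(U)\chi_U$, where $\chi_U(y)=\prod_{v\in U}(-1)^{y_v}$.

**Lemma 7.**

1. *A uniformly random subset of $\mathbb F_2^\ell$ fails to be balanced with probability at most $2^{\ell^2-2^{\ell-1}}$.*
2. *Let $\ell$ be large, and let $S$ be uniform among the balanced subsets. There is a random function $h\ge0$, vanishing outside $S$, such that $\hat h(\emptyset)=1$, $\hat h(U)=0$ for $|U|=1$, and*
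$$\mathbf E\,\hat h(U)\hat h(V)=0\quad(U\ne V),\qquad\mathbf E\,\hat h(U)^2\le(1+\ell^{-4})2^{-\ell}\quad(U\ne\emptyset).$$

**Proof.** Identify $\mathbb F_2^\ell$ with $\{\pm1\}^\ell$. If $S$ is not balanced, its convex hull misses the origin. Then $S$ avoids a set $\{y:a\cdot y<0\}$, where $a\in\mathbb R^\ell$ is orthogonal to no point of the cube. Each such set has $2^{\ell-1}$ points. Their number is at most the number of regions cut out by $2^{\ell-1}$ hyperplanes in $\mathbb R^\ell$, which is at most $(2^{\ell-1}+1)^\ell\le2^{\ell^2}$. This proves the first statement.

For the second, put $\xi=2\cdot\mathbf 1_S-1$ and $\delta=2^{-\ell/3}$. Call $S$ *typical* if $|\hat\xi(U)|\le\delta$ for all $U$. By Hoeffding's inequality, an unconditioned random set is atypical with probability at most $\tau=2^{\ell+1}\exp(-2^{\ell/3}/2)$.

For typical $S$, we look for $h_S=(1+\xi)(1+g)$ with $g=\sum_{|V|\le1}g_V\chi_V$. The conditions on the coefficients with $|U|\le1$ read
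$$g_U+\sum_{|V|\le1}g_V\hat\xi(U\triangle V)=-\hat\xi(U).$$
Since $(\ell+1)\delta\le1/2$, this linear system has a solution with all $|g_V|\le2\delta$. Then $|g|\le1$, so $h_S\ge0$. Moreover,
$$|\hat h_S(U)-\hat\xi(U)|\le2(\ell+1)\delta^2\qquad(|U|\ge2).$$

For atypical balanced $S$, let $h_S$ be the density, relative to the uniform distribution, of any distribution witnessing that $S$ is balanced. Its coefficients have absolute value at most $1$.

Without conditioning, $\mathbf E\hat\xi(U)^2=2^{-\ell}$. Hence, for $|U|\ge2$ and large $\ell$,
$$\mathbf E\,\hat h_S(U)^2\le\frac{(2^{-\ell/2}+2(\ell+1)\delta^2)^2+\tau}{1-2^{\ell^2-2^{\ell-1}}}\le(1+\ell^{-4})2^{-\ell}.$$
Finally, take an independent uniform $s\in\mathbb F_2^\ell$ and put $h(y)=h_{S+s}(y+s)$. The set $S+s$ is distributed as $S$ and is independent of $s$. Since $\hat h(U)=\hat h_{S+s}(U)\chi_U(s)$, distinct coefficients are orthogonal, and the other properties are preserved. ∎

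The next lemma follows Sapozhenko's method [15]; see [10] for a recent version. We give a proof because we cannot assume a lower bound on the degrees.

**Lemma 8.** *Let $k$ be large. Consider a hypergraph with at most $m$ edges $Y_j$, each of size $k$ or $k-1$, and with no cycle of length $2$ or $3$. Suppose that each variable lies in at most $k-1$ edges, of which at most two have size $k-1$. Then, for $g\ge2^k$, at most $m2^{g-g/k^2}$ connected sets $I$ satisfy $|Y_I|=g$.*

**Proof.** For such a set $I$, put
$$G=Y_I,\qquad A=\{j:Y_j\subseteq G\},\qquad u=g-|A|.$$
The set $A$ is connected and contains $I$. For $v\in G$, let $s_v$ be the number of edges of $A$ through $v$. Let $a$ be the number of edges of $A$ of size $k-1$, so that $a\le2g/(k-1)\le g/2$. We have $g\le\sum_{v\in G}(k-s_v)=ku+a$. Hence $a\le ku$, and
$$g\le\sum_{v\in G}(k-s_v)\le2ku.\tag{5}$$
In particular, there are at most $2ku$ incidences between $G$ and edges outside $A$. We fix $u$ and count the sets $I$ in three steps.

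*Step 1: locating $G$.* Take a maximal set $T\subseteq A$ with pairwise distances at least $4$. For $t\in T$, let $G_t$ be the union of the edges of $A$ that meet $Y_t$. These sets are disjoint. As there are no cycles of length $2$ or $3$, we have $|G_t\setminus Y_t|\ge\sum_{v\in Y_t}(s_v-1)$. Therefore
$$\sum_{v\in G_t}(k-s_v)\ge\sum_{v\in Y_t}\big((k-s_v)+(s_v-1)\big)\ge(k-1)^2,$$
and (5) gives $|T|=O(u/k)$.

Every member of $A$ is within distance $3$ of $T$. So $T$ becomes connected when indices at distance at most $7$ are joined. By Proposition 1(4), there are at most $m\exp(O(u\ln k/k))$ choices for $T$.

All edges meeting $G$ lie in $\Gamma^4(T)$. Once $T$ is known, these edges, their variables, and their incidences belong to known lists of length at most $k^9u$. For $1/k\le\alpha\le1$, the number of subsets of size at most $\alpha u$ of such a list is at most
$$(ek^9/\alpha)^{\alpha u}=\exp(O(\alpha u\ln k)).\tag{6}$$

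*Step 2: approximating $G$ and $A$.* Form $R\subseteq G$ by keeping each variable independently with probability $k^{-3/2}$. Let $\Omega$ be the set of incidences between $R$ and edges outside $A$. Let $F\subseteq G$ be the union of the edges of $A$ that meet $R$. Then $R$ and $\Omega$ determine $F$. By (5), both $\mathbf E|R|$ and $\mathbf E|\Omega|$ are at most $2u/\sqrt k$.

The edges of $A$ through $v$ cover at least $s_v(k-2)$ variables, so $\Pr(v\notin F)\le e^{-s_v/(2\sqrt k)}$. For large $k$ and $1\le s\le k-1$,
$$se^{-s/(2\sqrt k)}\le2(k-s)/\sqrt k.$$
Indeed, the left side is at most $\sqrt k$ for $s\le k/2$, and at most $ke^{-\sqrt k/4}$ otherwise. Thus $\sum_{j\in A}|Y_j\setminus F|=\sum_{v\in G\setminus F}s_v$ has mean at most $4u\sqrt k$. By Markov's inequality, we can fix $R$ so that
$$|R|,|\Omega|\le8u/\sqrt k,\qquad\sum_{j\in A}|Y_j\setminus F|\le16u\sqrt k.$$

Put $S=A\cup\{j:|Y_j\setminus F|\le k^{3/4}\}$. This set is determined by $F$ and by the at most $16uk^{-1/4}$ members of $A$ with $|Y_j\setminus F|>k^{3/4}$. By (6), given $T$ there are at most $\exp(O(uk^{-1/4}\ln k))$ choices for $(F,S)$.

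Each edge in $S\setminus A$ has at least $k/2$ variables in $G$, so $|S\setminus A|\le4u$. Counting the incidences of the edges in $S$ gives
$$(k-1)|S|\le(k-1)|F|+16u\sqrt k+4uk^{3/4}.$$
Hence $|S|\le|F|+O(uk^{-1/4})$.

*Step 3: recovering $I$.* If $|F|\le g-uk^{-1/8}$, then $I\subseteq S$ can be chosen in at most $2^{g-uk^{-1/8}+O(uk^{-1/4})}$ ways. Otherwise, (6) shows that $G\setminus F$ can be chosen in at most $2^{u/2}$ ways. Then $G$ determines $A$, and $I\subseteq A$ can be chosen in at most $2^{g-u}$ ways.

For large $k$, the three steps give at most $m2^{g-uk^{-1/8}/2}$ sets $I$ for each $u$. Summing over $g/(2k)\le u\le g$, we obtain at most $mg2^{g-gk^{-9/8}/4}\le m2^{g-g/k^2}$ sets. ∎

### 3.2 An asymptotic formula

**Theorem 9.** *Let $k$ be sufficiently large, and let $\mathcal X$ be a $(k,k-1)$-hypergraph with no cycle of length less than $3^k$. Then*
$$-\ln q(\mathcal X)=(1+\varepsilon)\,2^{-2^k}\Big(m+\sum_vd_v(d_v-1)\Big),\qquad|\varepsilon|\le2^{-2^k/5}.$$

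**Remark 3.** The degree condition is sharp. Let $k$ be large, let there be no cycle shorter than $3^k$, and let all degrees equal $d$. For $d\le k-1$, the theorem gives
$$-\frac1m\ln q(\mathcal X)\sim(1+k(d-1))\,2^{-2^k}.$$
For $d=k$ we have $n=m$, and Proposition 2(2) gives $-\frac1m\ln q(\mathcal X)\ge2^{-k-1}$.

**Remark 4.** Among trees with $m$ edges, $\sum_vd_v(d_v-1)$ is least for the path and greatest for the star. This agrees with the ordering of consistency probabilities proved for $k=2$ in [9].

**Proof of Theorem 9.** Put $N=2^k$ and $M=m+\sum_vd_v(d_v-1)$. An *obstruction* is one of the following $M$ events:

- for a given $i$, the polynomial $f_i$ has no root;
- for given $v$ and $i\ne j$ with $v\in X_i\cap X_j$, the polynomial $f_i$ has no root with $x_v=0$, and $f_j$ has no root with $x_v=1$.

Each obstruction makes (1) inconsistent, and each says that $N$ specified function values equal $1$.

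*Upper bound.* An equation takes part in at most $2k^2$ obstructions, so each obstruction shares function values with at most $4k^2$ others. Within one truth table, an obstruction specifies nothing, a half $\{x_v=c\}$, or everything. Differences of such sets have sizes divisible by $N/4$. Hence two distinct obstructions together specify at least $5N/4$ values. Janson's inequality gives
$$-\ln q(\mathcal X)\ge M2^{-N}(1-2k^22^{-N/4}).\tag{7}$$

For the lower bound on $q(\mathcal X)$, we first solve a set of exceptional equations and then apply the second moment method to the rest.

*Exceptional equations.* Let $Z\subseteq X_i$ with $|Z|\le1$. Call $f_i$ *$Z$-weak* if, for some assignment to $Z$, its set of roots in the remaining variables is not balanced. An $\emptyset$-weak polynomial is $\{v\}$-weak for every $v\in X_i$, since distributions witnessing balance for the two values of $v$ can be averaged.

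Give $i$ *weight* $\omega_i=2$ if $f_i$ is $\emptyset$-weak. Otherwise, put $\omega_i=1$ if $f_i$ is $\{v\}$-weak for some $v$, and $\omega_i=0$ if not. By Lemma 7(1),
$$\Pr(\omega_i\ge s)\le2^{k^2-sN/4}\qquad(s=1,2).$$

Let $H_i$ be the event that $\Gamma^4(\{i\})$ has total weight at least $5$. On $H_i$ there is a list of five indices from this set in which each $j$ appears at most $\omega_j$ times. Thus
$$\Pr(H_i)\le\zeta:=k^{40}2^{5k^2-5N/4}.$$
Let $\mathcal E$ be the event that no obstruction and no $H_i$ occurs. Adding roots cannot create an obstruction or increase a weight. By Harris's inequality,
$$\Pr(\mathcal E)\ge(1-2^{-N})^M(1-\zeta)^m.\tag{8}$$

We build a set $C$ of indices, starting from $C=\emptyset$ and writing $Z_i=X_i\cap X_C$. Call $i\notin C$ *eligible* if $|Z_i|\ge2$, or if $|Z_i|\le1$ and $f_i$ is $Z_i$-weak. While an eligible index exists, add the least one to $C$.

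We claim that on $\mathcal E$ the final set $C$ has the following properties:

- **(a)** the equations indexed by $C$ are consistent;
- **(b)** each variable outside $X_C$ lies in at most two edges that meet $X_C$.

We first show that, throughout the process, each component of $C$ has some size $s\le3$ and weight at least $s+1$. Suppose that $i$ is added and that $X_i$ meets $c$ existing components. As there are no short cycles, it meets each in exactly one variable, so $|Z_i|=c$. If $c=0$, then $\omega_i=2$, and if $c=1$, then $\omega_i\ge1$. In every case $c+\omega_i\ge2$. So the new component, of size $s$, has weight at least $(s-1)+c+\omega_i\ge s+1$. It lies within distance $3$ of $i$, and $H_i$ fails, so $s\le3$.

To prove (a), consider one component. If its edges share a variable, they are otherwise disjoint, and inconsistency would give an obstruction. The only other possibility is a path $i,j,l$ with $X_i\cap X_j=\{v\}$, $X_j\cap X_l=\{w\}$, and $X_i\cap X_l=\emptyset$. If $f_i$ has roots with both values of $v$, then a solution of the other two equations, which exists by the previous case, extends to all three. The same holds for $f_l$ and $w$. Otherwise $\omega_i=\omega_l=2$, and so $\omega_j=0$. Then $f_j$ has roots with all four values of $(v,w)$, and the component is again consistent.

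To prove (b), suppose that three edges through a variable outside $X_C$ meet $X_C$. As there are no short cycles, they meet three different components. These have total weight at least $6$ and lie within distance $4$ of any one of the three edges. This is impossible on $\mathcal E$, and the claim is proved.

*The remaining equations.* Now condition only on the final set $C$ and on $(f_i)_{i\in C}$. These data determine whether (a) and (b) hold. By the claim, both hold with probability at least $\Pr(\mathcal E)$, and we assume that they do.

Under this conditioning, the $f_i$ with $i\notin C$ are independent, and each is uniform among the polynomials that are not $Z_i$-weak for the final set $Z_i$. Indeed, this restriction is necessary for the process to stop. It also ensures that $i$ is never eligible, so all such choices give the same run.

Fix a solution on $X_C$, depending only on the conditioned data. For $i\notin C$, put $Y_i=X_i\setminus X_C$. After substitution, the root sets of these $f_i$ are independent uniform balanced subsets of $\mathbb F_2^{Y_i}$. By (b), the edges $Y_i$ satisfy the hypotheses of Lemma 8. From here on, connectivity refers to these edges.

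Take independent functions $h_i$ from Lemma 7(2), and let
$$L=\mathbf E_x\prod_{i\notin C}h_i(x)=\sum_{(U_i)}\prod_{i\notin C}\hat h_i(U_i).$$
The sum is over the families $U_i\subseteq Y_i$ that cover each variable an even number of times. If $L>0$, then (1) is consistent. By orthogonality,
$$\mathbf EL=1,\qquad\mathbf EL^2=\sum_{(U_i)}\prod_{i\notin C}\mathbf E\,\hat h_i(U_i)^2.$$

Consider a nonzero term, and let $I=\{i:U_i\ne\emptyset\}$. Each nonempty $U_i$ has at least two elements, and each covered variable is covered at least twice. Hence every component of $I$ contains a cycle and has at least $3^k$ members.

For a given $I$, there are at most $2^{\sum_{i\in I}|Y_i|-|Y_I|}$ families. Together they contribute at most $z^{|I|}2^{-|Y_I|}$, where $z=1+k^{-3}$. This bound is multiplicative over the components of $I$. Also $|I|\le|Y_I|$, since edges have size at least $k-1$ and degrees are at most $k-1$. Lemma 8 now gives, for large $k$,
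$$\ln\mathbf EL^2\le\sum_{\substack{I\text{ connected}\\|I|\ge3^k}}z^{|I|}2^{-|Y_I|}\le m\sum_{g\ge3^k}\big(z2^{-1/k^2}\big)^g\le m\sum_{g\ge3^k}e^{-g/(2k^2)}\le m2^{-2N}.$$
By the Cauchy–Schwarz inequality, $\Pr(L>0)\ge\exp(-m2^{-2N})$. Together with (8), this yields
$$-\ln q(\mathcal X)\le-M\ln(1-2^{-N})+2m\zeta+m2^{-2N}\le M2^{-N}(1+2^{-N/5})$$
for large $k$. This and (7) prove the theorem. ∎

## 4 The least consistent hypergraph

Theorem 3 and Proposition 2(1) differ by a factor of order $k^{12}$ in the exponent. We have not closed this gap, and we expect that blocks are exactly extremal.

**Conjecture 10.** *Every $(k,d)$-hypergraph with $m$ edges satisfies*
$$q(\mathcal X)\ge\left(1-(1-2^{-d})^{2^k}\right)^{m/d}.$$

The conjecture holds with equality for $d=1$. For large $k$ and $2\le d<k$, Theorem 9 implies it for all hypergraphs with no cycle shorter than $3^k$.
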